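# Optimal Candidate Sets for Constrained $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained $\ell_p$ regression we are given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, and seek a unit vector $x$ that minimizes $\|Ax-b\|_p$. Jubran, Cohn and Feldman constructed $O(n^{d-1})$ unit vectors such that, for every unit vector $x^*$, one of them has at most $4^{d-1}$ times the error of $x^*$ on *every* row. This one set handles all $p>0$, outliers and M-estimators. They left $(1+\varepsilon)$-approximation open.

We reduce the factor to $1+\varepsilon$ using $O((n/\varepsilon)^{d-1})$ vectors for every constant $d$, and prove that this size is optimal in both $n$ and $\varepsilon$. When $d$ is part of the input, we obtain the same factor in $(nd/\varepsilon)^{O(d)}$ time.

We also prove that the original set is exponentially better than was known. Its factor is at most $3d$, which is tight up to the constant. For $p\le 1$ it contains a $3$-approximation in every dimension, even with outliers.

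## 1. Introduction

Linear regression fits a vector $x\in\mathbb R^d$ to a matrix $A=(a_1\mid\cdots\mid a_n)^T$ and labels $b=(b_1,\dots,b_n)^T$. Prescribing the length of $x$ gives, for $p>0$, the non-convex *constrained $\ell_p$ regression* problem
$$\min_{\|x\|_2=1}\|Ax-b\|_p. \tag{1}$$
Geometrically, the error $|a_i^Tx-b_i|$ is a weighted distance from a point of the unit sphere to a hyperplane.

If $q<n$ rows may be discarded as outliers, the problem becomes
$$\min_{\|x\|_2=1}\ \min_{I\subseteq[n],\,|I|=n-q}\Big(\sum_{i\in I}|a_i^Tx-b_i|^p\Big)^{1/p}. \tag{2}$$
If the labels arrive in an unknown order, we also minimize over permutations $\pi$ of the entries of $b$:
$$\min_{\|x\|_2=1,\ \pi}\|Ax-b_\pi\|_p. \tag{3}$$

These problems can be treated together. Call a set $X$ of unit vectors an *$\alpha$-candidate set* if for every unit vector $x^*$ there is $x'\in X$ such that
$$|a_i^Tx'-b_i|\le\alpha\,|a_i^Tx^*-b_i|\qquad\text{for every }i\in[n].$$
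Such a set can be computed before the loss function is chosen. This paper asks how small $\alpha$ and $|X|$ can be.

## 2. Related Work

For $p=2$, problem (1) is a trust-region problem and can be solved efficiently [MS83]. Jubran and Feldman [JF18] obtained simultaneous constant-factor approximations for functions of one variable by moving to the nearest minimum of one of the functions. Jubran, Cohn and Feldman [JCF19] applied this step recursively on the sphere. Their main theorem [JCF19, Theorem 6.5] gives a $4^{d-1}$-candidate set in $n^{O(d)}$ time. We know of no later improvement of it.

**A single objective.** Approximation schemes in constant dimension are known when a suitable objective is fixed in advance. Har-Peled [H06] treats $L_1$ and $L_2$ shape fitting, and Vigneron [V14] treats sums of algebraic functions. Hsu, Shi and Sun [HSS17] treat unconstrained least squares with unknown matching. Methods of real algebraic geometry [BPR06] also apply to (1) for integer $p$. Approximating one such objective is therefore not our contribution. Those results do not give a set that approximates all $n$ errors at once.

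**Approximate Pareto sets.** A $(1+\varepsilon)$-candidate set is an approximate Pareto set for $n$ objectives. The general size bound of Papadimitriou and Yannakakis [PY00] is exponential in the number of objectives and depends on the bit length. Our bounds have neither dependence. We use the known duality between approximating weighted sums and dominating by convex combinations; see [DY08].

**Solutions defined by few rows.** For unconstrained least squares, some $d$ rows define a solution whose squared loss is within a factor $d+1$ of optimal [DW17]. A linear program with one reverse convex constraint has an optimum on an edge of its polytope [HJ80]. The last step of our Lemma 6.1 is an edge argument of this kind.

## 3. Paper Overview

Section 4 lists the results and Section 5 fixes notation. Section 6 contains the main theorems and algorithms. Sections 7 and 8 apply them to unknown matching and to coresets, and Section 9 concludes. The longer proofs are in the appendix.

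## 4. Our Contribution

**Factor $1+\varepsilon$ with optimal size.** For constant $d$ we construct a $(1+\varepsilon)$-candidate set of size $O((n/\varepsilon)^{d-1})$ (Theorem 6.5). A matching lower bound holds (Theorem 6.6). A second construction takes $(nd/\varepsilon)^{O(d)}$ time, with absolute constants (Theorem 6.7).

**Factor $3d$ at no extra cost.** The set of [JCF19] is itself a $3d$-candidate set, which improves on $4^{d-1}$ for every $d\ge3$. More strongly, a mixture of $d$ of its points loses only a factor $3$ on every row (Theorem 6.2).

| Objective | Factor in [JCF19] | Same candidates, our analysis | Our time for factor $1+\varepsilon$ |
|---|---|---|---|
| All $n$ errors at once | $4^{d-1}$ | $3d$ | $O(n^d/\varepsilon^{d-1})$ |
| (1) and (2), $p\ge1$ | $4^{d-1}$ | $3d^{1-1/p}$ | $O(n^d/\varepsilon^{d-1})$ |
| (1) and (2), $p\le1$; truncated $\ell_1$ loss | $4^{d-1}$ | $3$ | $O(n^d/\varepsilon^{d-1})$ |
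| (3) | $4^{d-1}$ | $3\max\{1,d^{1-1/p}\}$ | $O(n^{2d+1}/\varepsilon^{d-1})$ |
| (1), $p\ge1$, with a coreset | $(1+\varepsilon)4^{d-1}$ | $(1+\varepsilon)3d^{1-1/p}$ | $O(n\log n+\varepsilon^{1-3d})$ |

**Table 1.** Summary of results. Times are for constant $d$ and $p$. Only the last row is randomized.

## 5. Preliminaries

**Notation.** We assume $A\ne0$, $n\ge d-1\ge1$ and $\varepsilon\in(0,1]$. The Euclidean norm is $\|\cdot\|$, the unit sphere is $\mathbb S=\mathbb S^{d-1}$, and the closed unit ball is $B$. The standard basis vectors are $e_1,e_2,\dots$. We write $r_i(x)=|a_i^Tx-b_i|$ and $r(x)=(r_1(x),\dots,r_n(x))$. Inequalities between vectors are entrywise. Running times count real arithmetic operations, comparisons, square roots and, when evaluating a loss, $p$th powers.

**Definitions.** The first definition describes the candidates of [JCF19].

**Definition 5.1 (Basic set).** Let $i_1,\dots,i_m$ be distinct indices of non-zero rows, where $1\le m\le d-1$. Let $\operatorname{opt}(i_1,\dots,i_m)$ be the set of minimizers of $r_{i_m}$ among the unit vectors at which $r_{i_1},\dots,r_{i_{m-1}}$ vanish. A finite set $X\subseteq\mathbb S$ is *basic* if it contains every finite set of this form and meets every infinite one.

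Algorithm 2 of [JCF19], with its index sets taken in every order, is specified to return a basic set. It has $O(n^{d-1})$ points.

Our recursion needs a stronger notion of candidate set, in which the candidate is reached along a path.

**Definition 5.2 (Paths and sinks).** Let $\mathcal F$ be a finite family of continuous real functions on $D$, and let $\alpha\ge1$. A continuous path in $D$ starting at $u$ is an *$\alpha$-path* for $\mathcal F$ if $f(z)$ lies weakly between $0$ and $\alpha f(u)$ for every $f\in\mathcal F$ and every point $z$ of the path. A set $X\subseteq D$ is an *$\alpha$-sink* if every point of $D$ starts an $\alpha$-path that ends in $X$.

An $\alpha$-path followed by an $\alpha'$-path is an $\alpha\alpha'$-path. Multiplying a function by a non-zero constant, or omitting a constant function, changes nothing.

**Definition 5.3 (Round functions and guards).** A function on $\mathbb R^k$ is *round* if it is an affine function plus a multiple of $\|z\|^2$. A non-affine round function is a multiple of $\|z-c\|^2-\rho$ for some $c\in\mathbb R^k$ and $\rho\in\mathbb R$. With $R=\sqrt{\max\{\rho,0\}}$, its *guards* are the affine functions
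$$z_l-c_l,\qquad z_l-c_l-R,\qquad z_l-c_l+R\qquad(l\in[k]).$$

## 6. Regression with a Given Matching

### 6.1 The factor of a basic set

Choose signs $\ell_i(x)=\pm(a_i^Tx-b_i)$, and let $P=\{x:\ell_i(x)\ge0\text{ for all }i\}$. On the polyhedron $P$ each error $r_i=\ell_i$ is affine. The analysis in [JCF19] loses a constant factor in each dimension. The following lemma loses a constant only once.

**Lemma 6.1.** Let $X$ be a basic set and suppose that $P\cap\mathbb S\neq\emptyset$. Let $\ell=\sum_iw_i\ell_i$ with $w\ge0$. Then some $y\in X\cap P$ satisfies $\ell(y)\le3\min_{x\in P\cap\mathbb S}\ell(x)$.

**Theorem 6.2.** Let $X$ be a basic set and $x^*\in\mathbb S$. There are $y_1,\dots,y_d\in X$ and weights $\lambda_t\ge0$ with sum $1$ such that
$$\sum_{t=1}^d\lambda_t\,r(y_t)\le3\,r(x^*). \tag{4}$$
In particular, $X$ is a $3d$-candidate set.

*Proof.* Both statements are proved in Appendix A. ∎

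**Observation 6.3.** Some basic set is not an $\alpha$-candidate set for any $\alpha<d$, and has factor at least $d^{1-1/p}$ for (1) with $p\ge1$.

*Proof.* Take the $d$ errors $|x_1|,\dots,|x_{d-1}|$ and $|x_1+\dots+x_{d-1}-1|$. The set $\{e_1,\dots,e_{d-1},\pm e_d\}$ is basic, and each of its error vectors is a standard basis vector. A unit vector whose first $d-1$ entries are $1/d$ has all errors equal to $1/d$. ∎

### 6.2 Computing a $(1+\varepsilon)$-candidate set

The construction consists of two mutually recursive procedures.

> **Algorithm 1:** Sphere-Sink$(\mathcal L,k,\varepsilon)$
>
> **Input:** A family $\mathcal L$ of affine functions on $\mathbb S^k$.
> **Output:** A $(1+\varepsilon)$-sink in $\mathbb S^k$.
>
> 1. If $k=0$, return $\mathbb S^0$.
> 2. Let $\phi_\pm(z)=\big(2z,\pm(1-\|z\|^2)\big)/(1+\|z\|^2)$.
> 3. Let $\mathcal F_\pm=\{(1+\|z\|^2)\,\ell(\phi_\pm(z)):\ell\in\mathcal L\}\cup\{k+1-\|z\|^2\}$.
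> 4. Let $X_\pm$ be the output of Cube-Sink$(\mathcal F_\pm,[-1,1]^k,\varepsilon/(3k+3))$.
> 5. Return $\phi_+(X_+)\cup\phi_-(X_-)$.

> **Algorithm 2:** Cube-Sink$(\mathcal F,Q,\varepsilon)$
>
> **Input:** A family $\mathcal F$ of round functions and an axis-parallel cube $Q\subseteq\mathbb R^k$.
> **Output:** A $(1+\varepsilon)$-sink in $Q$.
>
> 1. If $k=0$, return $Q$. Otherwise let $\delta=1/\lceil40\sqrt k/\varepsilon\rceil$.
> 2. Let $\mathcal G$ consist of the non-constant members of $\mathcal F$, their guards, and $2k$ affine functions that define the facets of $Q$.
> 3. For each $g\in\mathcal G$ with zero set $Z$, compute a $(1+\delta)$-sink $Y_g$ for the restriction of $\mathcal G$ as follows.
>    - If $Z$ is a hyperplane, call Cube-Sink, in orthonormal coordinates on $Z$, with a cube containing $Z\cap Q$.
>    - If $Z$ is a sphere, identify it with $\mathbb S^{k-1}$ and call Sphere-Sink.
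>    - If $Z$ has at most one point, let $Y_g=Z$.
> 4. Let $Y=Q\cap\bigcup_gY_g$ and $X=Y$.
> 5. For each $y\in Y$ and $e\in\{\pm e_1,\dots,\pm e_k\}$, find the least $T>0$ such that some member of $\mathcal G$ vanishes at $y+Te$. If it exists, add $y+j\delta Te$ to $X$ for $j=1,\dots,1/\delta$.
> 6. Return $X\cap Q$.

The calls in Line 3 are valid because a round function restricts to a round function on a hyperplane, and to an affine function on a sphere.

**Geometric intuition behind Algorithm 2.** Consider a query $u$, and let $v$ be the nearest point of a zero set along the coordinate directions. Jumping to $v$, in the manner of [JF18, JCF19], would cost a constant factor. We instead move $v$ to a recursively computed candidate $y$, and let $u$ follow at the fixed offset $u-v$. If $u$ meets a zero set on the way, the recursion takes over. Otherwise $u$ ends on a coordinate ray from $y$, *before the first zero on that ray*. The ray therefore needs only $1/\delta$ points, rather than $\Theta(|\mathcal G|/\delta)$.

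The guards control the cost of the translation. They also make every function monotone on the relevant part of the ray. Adding derivatives for this purpose is familiar from Thom's lemma [BPR06].

**Lemma 6.4.** For constant $k$ and $m\ge1$ input functions, Algorithms 1 and 2 return a $(1+\varepsilon)$-sink of size $O((m/\varepsilon)^k)$ in $O(m(m/\varepsilon)^k)$ time.

*Proof.* See Appendix B. ∎

**Theorem 6.5.** For constant $d$, a $(1+\varepsilon)$-candidate set of size $O((n/\varepsilon)^{d-1})$ can be computed in $O(n^d/\varepsilon^{d-1})$ time.

*Proof.* Apply Lemma 6.4 to the functions $a_i^Tx-b_i$ on $\mathbb S^{d-1}$. ∎

**Theorem 6.6.** For every $n\ge2(d-1)$ there is an input on which every $(1+\varepsilon)$-candidate set has at least $\big(n/(6(d-1)\varepsilon)\big)^{d-1}$ points.

*Proof.* Put $k=d-1$, $m=\lfloor n/k\rfloor-1\ge n/(3k)$ and $\eta=1/(m\sqrt k)$. Take the errors $|x_l-j\eta|$ for $l\in[k]$ and $0\le j\le m$, repeating rows to reach $n$.

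Every $u\in[0,m\eta]^k$ forms the first $k$ entries of some unit vector $x^*$. Let $x'$ be a candidate for $x^*$. If $j\eta\le u_l\le(j+1)\eta$, the two corresponding rows force $|x'_l-u_l|\le\varepsilon\eta$. Hence $|X|$ cubes of side $2\varepsilon\eta$ cover a cube of side $m\eta$, and $|X|\ge(m/(2\varepsilon))^k$. ∎

The constant hidden in Theorem 6.5 grows quickly with $d$. The next theorem avoids this at the price of a larger exponent. Since $d\le n+1$, for fixed $\varepsilon$ it keeps the $n^{O(d)}$ bound of [JCF19] in every dimension.

**Theorem 6.7.** A $(1+\varepsilon)$-candidate set can be computed in $(nd/\varepsilon)^{O(d)}$ time, where the implied constant is absolute.

*Proof.* See Appendix C. ∎

### 6.3 Generalization

Following [JF18], call $\Phi:[0,\infty)^n\to[0,\infty)$ *$s$-log-Lipschitz* if it is non-decreasing and $\Phi(\alpha v)\le\alpha^s\Phi(v)$ for all $\alpha\ge1$. Every cost in [JCF19, Theorem 6.8] has the form $\Phi(r(x))$ for such a $\Phi$. Objectives (1) and (2) and the truncated loss $\sum_i\min\{r_i(x),T\}$ have $s=1$.

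**Theorem 6.8.** Let $\Phi$ be $s$-log-Lipschitz. The best point of $X$ approximates $\min_{x\in\mathbb S}\Phi(r(x))$ within a factor of:

1. $(1+\varepsilon)^s$, if $X$ comes from Theorem 6.5 or 6.7;
2. $(3d)^s$, if $X$ is basic;
3. $3^s$, if $X$ is basic and $\Phi$ is quasi-concave;
4. $3d^{1-1/p}$, if $X$ is basic and the objective is (1) or (2) with $p\ge1$.

Item 3 covers the truncated loss, and (1) and (2) for $p\le1$.

*Proof.* Items 1 and 2 follow from the definitions and Theorem 6.2. For the others, apply (4) to an optimal $x^*$. Quasi-concavity gives
$$\min_t\Phi(r(y_t))\le\Phi\Big(\sum_t\lambda_tr(y_t)\Big)\le3^s\Phi(r(x^*)).$$
The truncated loss is concave in $r$. For $p\le1$, so are the $p$th powers of objectives (1) and (2).

For item 4, keep only the rows that the optimum retains. All errors are non-negative, so
$$3^p\|r(x^*)\|_p^p\ge\sum_t\lambda_t^p\|r(y_t)\|_p^p\ge d^{1-p}\min_t\|r(y_t)\|_p^p.\qquad∎$$

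## 7. Handling Unknown Matching

A candidate set for the $n^2$ rows $(a_i,b_j)$ is a candidate set for every matching at once.

**Theorem 7.1.** For constant $d$ and every $p>0$, problem (3) can be approximated within $1+\varepsilon$ in $O(n^{2d+1}/\varepsilon^{d-1})$ time. The candidates of [JCF19, Algorithm 3] achieve the factor $3\max\{1,d^{1-1/p}\}$.

*Proof.* Apply Theorem 6.5 to the $n^2$ rows. For each of the $O((n^2/\varepsilon)^{d-1})$ candidates $x$, find a minimum-cost matching for the costs $|a_i^Tx-b_j|^p$. This takes $O(n^3)$ time by the Hungarian method. If $(x^*,\pi^*)$ is optimal, the candidate for $x^*$ is within $1+\varepsilon$ of optimal under $\pi^*$, and its best matching is no worse.

The candidates in [JCF19] include a basic set for $(A,b_{\pi^*})$. The second claim thus follows in the same way from Theorem 6.8. ∎

## 8. Coreset for Linear Regression

We use the following result [JCF19, Theorem 8.1], which builds on [DDHKM09]. Let $d$ and $p\ge1$ be constants. In $O(n\log n)$ time one can compute weights $w\ge0$ with $O(\varepsilon^{-2}\log(1/\delta))$ non-zero entries such that, with probability at least $1-\delta$, the sum $\sum_iw_ir_i(x)^p$ is within a factor $1\pm\varepsilon$ of $\sum_ir_i(x)^p$ for all $x\in\mathbb S$.

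**Corollary 8.1.** For constant $d$ and $p\ge1$, and $\delta\in(0,1/2]$, problem (1) can be approximated within $1+\varepsilon$ with probability at least $1-\delta$, in $O(n\log n+\varepsilon^{1-3d}\log^d(1/\delta))$ time.

*Proof.* Compute the weights and apply Theorem 6.5 to the selected rows, both with accuracy $\varepsilon/5$. The candidate of least weighted cost has factor at most $(1+\varepsilon/5)^2/(1-\varepsilon/5)\le1+\varepsilon$. ∎

## 9. Conclusion and Open Problems

In constant dimension, the worst-case size of a smallest $(1+\varepsilon)$-candidate set is $\Theta((n/\varepsilon)^{d-1})$. The worst-case factor of a basic set is $\Theta(d)$. Three questions remain: (i) Is there a single construction of size $d^{O(d)}(n/\varepsilon)^{d-1}$? (ii) What is the best constant in (4)? (iii) Can (3) be approximated in near-linear time, as asked in [JCF19]?

## Appendix A. The Factor of a Basic Set

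A *flat* is a non-empty intersection of hyperplanes $\{a_i^Tx=b_i\}$ with $a_i\ne0$. We include $\mathbb R^d$ as the empty intersection. Let $F(y)$ be the smallest flat containing $y$. If $y\in P$, then a neighborhood of $y$ in $F(y)$ lies in $P$. We use this fact repeatedly.

A flat of dimension $d-m$ is cut out by $m$ rows, and a flat of dimension $0$ lies in one of dimension $1$. By Definition 5.1, a basic set $X$ therefore contains:

- **(B1)** every unit vector in a flat of dimension at most $1$;
- **(B2)** the minimizer of $r_i$ on $F\cap\mathbb S$, if it is unique, for every flat $F$ of dimension at least $2$ on which $\ell_i$ is not constant;
- **(B3)** a point of $F\cap\mathbb S$, for every flat $F\ne\mathbb R^d$ that meets $\mathbb S$.

Call a point of $P\cap B$ *terminal* if it belongs to $X$ or is a vertex of $P$.

**Lemma A.1.** Let $F$ be a flat that meets $P\cap B$, and let $j\in[n]$. The minimum of $\ell_j$ on $F\cap P\cap B$ is attained at a terminal point.

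*Proof.* Choose a minimizer $y$ for which $G=F(y)\subseteq F$ has least dimension. If $\dim G=0$, then $y$ is a vertex. Assume $\dim G\ge1$, so that $G$ meets $\mathbb S$.

If every $\ell_i$ is constant on $G$, then $G\subseteq P$, and $G\ne\mathbb R^d$ because $A\ne0$. The point given by (B3) is then a terminal minimizer.

Otherwise choose $i$ with $\ell_i$ non-constant on $G$, taking $i=j$ if possible. Let $y'$ minimize $\ell_i$ on $G\cap P\cap B$. Whether or not $i=j$, we have $\ell_j(y')=\ell_j(y)$, so $F(y')=G$ by the choice of $y$. Thus $y'$ is a local minimizer of $\ell_i$ on the ball $G\cap B$. It is therefore the unique global minimizer on that ball, and lies on $\mathbb S$. Since $\ell_i(y')\ge0$, it is also the unique minimizer of $r_i$ on $G\cap\mathbb S$. By (B1) or (B2), $y'\in X$. ∎

**Proof of Lemma 6.1.** Let $x$ minimize $\ell$ on $P\cap\mathbb S$. Put $\mu=\ell(x)$ and $F_0=F(x)$.

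**Step 1: Passing to the ball.** If $\dim F_0\le1$ or $F_0\cap\mathbb S=\{x\}$, then $x\in X$ by (B1) or (B3), and we are done. Otherwise $F_0\cap\mathbb S$ is a sphere of dimension at least $1$, and $x$ is a local minimizer of $\ell$ on it. A local minimum of an affine function on such a sphere is global. Hence
$$\ell\ge\mu\quad\text{on }F_0\cap B. \tag{5}$$

We next find a terminal point $v\in F_0$ with $\ell(v)\le3\mu$. If $\mu=0$, every $\ell_i$ with $w_i>0$ vanishes at $x$, and hence on $F_0$. Lemma A.1 then supplies $v$, and we go to Step 5. In Steps 2–4 we assume $\mu>0$.

**Step 2: A pole of cost at most $2\mu$.** Call $o\in F\cap P$ a *pole* of the flat $F$ if there is $\omega\in[0,\infty)^n$ such that
$$1-o^Tz=\sum_i\omega_i\ell_i(z)\qquad\text{for all }z\in F. \tag{6}$$
Substituting $z=o$ shows that every pole lies in $B$.

Let $o$ maximize $(1-\|z\|^2)/\ell(z)^2$ on $F_0\cap P\cap B$. This set contains points near $x$ of norm less than $1$, so $\|o\|<1$. At $o$, half the logarithmic derivative of this function in the direction $z-o$ equals
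$$\frac{1-o^Tz}{1-\|o\|^2}-\frac{\ell(z)}{\ell(o)}.$$
For $z\in F(o)$ this expression is zero, since small moves in both directions are feasible. So $o$ is a pole of $F(o)\subseteq F_0$. For $z=x$ it is at most zero, so
$$\frac{\mu}{\ell(o)}\ge\frac{1-o^Tx}{1-\|o\|^2}\ge\frac1{1+\|o\|}\ge\frac12.$$

**Step 3: A pole defined by one row.** Among the flats in $F_0$ that have a pole with $\ell(o)\le2\mu$, choose $F$ of least dimension. The pairs $(o,\omega)$ with $o\in F\cap P$, $\omega\ge0$ and (6) form a polyhedron. It contains no line, because $o\in B$ and $\omega\ge0$. So $\ell(o)$ attains its minimum on this polyhedron at a vertex $(o,\omega)$, and $\ell(o)\le2\mu$. This $o$ is also a pole of $F(o)\subseteq F$, whence $F(o)=F$.

Suppose that $\omega_i,\omega_j>0$ for some $i\ne j$. Let $c$ be the point of $F$ nearest to the origin. Choose a non-zero $s\in\mathbb R^n$ supported on $\{i,j\}$ with $s_i\ell_i(c)+s_j\ell_j(c)=0$. For $z\in F$ we have
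$$s_i\ell_i(z)+s_j\ell_j(z)=\xi^T(z-c)=\xi^Tz$$
for a vector $\xi$ parallel to $F$. For all sufficiently small $|\tau|$, the pair $(o-\tau\xi,\ \omega+\tau s)$ then lies in the polyhedron. This is impossible at a vertex. Hence, for some $j$,
$$1-o^Tz=\omega_j\ell_j(z)\qquad\text{for all }z\in F. \tag{7}$$

**Step 4: Reflection in the pole.** Lemma A.1 gives a terminal point $v\in F$ with $\ell_j(v)\le\ell_j(o)$. By (7), $o^Tv\ge\|o\|^2$. Therefore
$$\|2o-v\|^2=\|v\|^2-4(o^Tv-\|o\|^2)\le1.$$
Applying (5) to $2o-v\in F_0\cap B$ gives $\ell(v)\le2\ell(o)-\mu\le3\mu$.

**Step 5: Returning to the sphere.** If $v\in X$ we are done. Otherwise $v$ is a vertex of $P_0=P\cap F_0$, which is a face of $P$. Let $P^*$ be the face of $P_0$ on which $\ell$ is least. It exists because $\ell\ge0$ on $P_0$.

We claim that $P^*$ is not contained in the open unit ball. Suppose that $z\in P^*$ has $\|z\|<1$. Then $\ell(z)\le\mu$, so by (5) $z$ is a minimizer of $\ell$ in the relative interior of $F_0\cap B$. Thus $\ell$ is constant on $F_0$, and the unit vector $x$ lies in $P^*$. This proves the claim.

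The polyhedron $P^*$ has a vertex, so it either has an unbounded edge or is the convex hull of its vertices. In both cases some vertex of $P^*$, or some point on one of its edges, has norm at least $1$. We can reach that point from $v$ along edges of $P_0$ without increasing $\ell$: follow improving edges to $P^*$, and then use the connected graph of $P^*$. Since $\|v\|\le1$, this path meets $\mathbb S$ at a point $y$. By (B1), $y\in X\cap P$, and $\ell(y)\le3\mu$. ∎

**Proof of Theorem 6.2.** Choose the signs so that $x^*\in P$, and put $Y=X\cap P$. By Lemma 6.1, $Y\ne\emptyset$.

Suppose that the convex hull of $r(Y)$ is disjoint from $\{v\in\mathbb R^n:v\le3r(x^*)\}$. Strict separation gives $w\ge0$ with $w^Tr(y)>3w^Tr(x^*)$ for all $y\in Y$, contradicting Lemma 6.1. Since $r$ is affine on $P$, some $\bar y\in\operatorname{conv}Y$ therefore satisfies $r(\bar y)\le3r(x^*)$.

The same inequality holds on the whole segment from $\bar y$ to $x^*$. The unit vector $x^*$ is not interior to $\operatorname{conv}Y\subseteq B$, so this segment contains a boundary point of $\operatorname{conv}Y$ in $\mathbb R^d$. That point lies in a face of dimension at most $d-1$. By Carathéodory's theorem it is a convex combination of $d$ points of $Y$, which gives (4). Some $\lambda_t$ is at least $1/d$, and for this $t$ we get $r(y_t)\le3d\,r(x^*)$. ∎

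## Appendix B. Candidate Sets of Optimal Size

**Proof of Lemma 6.4.** We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$ we treat Algorithm 2 first and then Algorithm 1.

**Correctness of Algorithm 2.** A $(1+\delta)$-path for $\mathcal G$ that starts in $Q$ stays in $Q$, because the facet functions keep their signs. The induction hypothesis therefore gives:

$(*)$ Every point of $Q$ at which a member of $\mathcal G$ vanishes starts a $(1+\delta)$-path for $\mathcal G$ that ends in $Y$.

Fix $u\in Q$. By $(*)$ we may assume that no member of $\mathcal G$ vanishes at $u$. Let $t>0$ be least such that some member of $\mathcal G$ vanishes at $v=u-te$ for some $e\in\{\pm e_1,\dots,\pm e_k\}$. Then $v\in Q$ and
$$g(u\pm te_l)/g(u)\ge0\qquad\text{for all }g\in\mathcal G,\ l\in[k]. \tag{8}$$

Let $v'$ run along the path from $v$ to $y\in Y$ given by $(*)$, and put $u'=v'+te$. Stop as soon as a member of $\mathcal G$ vanishes at $u'$, or otherwise when $v'$ reaches the end of its path. Throughout this motion $g(u')/g(u)\ge0$ for all $g\in\mathcal G$. In particular, $u'\in Q$.

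**Claim.** The point $u'$ traces a $(1+12\sqrt k\,\delta)$-path for $\mathcal G$.

Let $g\in\mathcal G$ be affine. Then $g(v)+g(u+te)=2g(u)$, so (8) gives $0\le g(v)/g(u)\le2$. Hence
$$\frac{g(u')}{g(u)}=1+\frac{g(v')-g(v)}{g(u)}\le1+2\delta. \tag{9}$$

Now let $f\in\mathcal G$ be non-affine. Scale $f$ and translate the coordinates so that $f(z)=\|z\|^2-\rho$. Its guards are $z_l$ and $z_l\pm R$.

*Case (i): $|u_l|\ge R$ for some $l$.* Write
$$f(z)=(z_l-R)(z_l+R)+\sum_{j\ne l}z_j^2+(R^2-\rho).$$
Each term is non-negative at $u$, and is a constant or a product of two guards. By (9), $f(u')/f(u)\le(1+2\delta)^2\le1+8\delta$.

*Case (ii): $|u_l|<R$ for all $l$.* Here $\rho=R^2$. Applying (8) to the guard $z_l$ gives $|u_l|\ge t$. Next apply (8) to $f$, using $f(u\pm te_l)=f(u)\pm2tu_l+t^2$. For either sign of $f(u)$ we obtain
$$|f(u)|\ge2t|u_l|-t^2\ge t|u_l|\ge t^2\qquad\text{for all }l. \tag{10}$$
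In particular, $0\le f(v)/f(u)\le4$.

We also have $tR\le2\sqrt k\,|f(u)|$. If $\|u\|\ge R/2$, this follows from (10) for the largest $|u_l|$. Otherwise $t<R/2$ and $|f(u)|>3R^2/4$, and it again holds.

By (8), the functions $R\pm z_l$ are non-negative at $v$, so their values there are at most $2R$. Along the path they grow by a factor of at most $1+\delta$. Thus $|v'_l-v_l|\le2\delta R$ for all $l$, and
$$\frac{f(u')}{f(u)}=1+\frac{f(v')-f(v)+2t\,e^T(v'-v)}{f(u)}\le1+4\delta+8\sqrt k\,\delta.$$
This proves the claim.

**Reaching a candidate.** If a member of $\mathcal G$ vanishes at the final $u'$, we continue to $Y$ by $(*)$. Otherwise $u'=y+te$, and every $g\in\mathcal G$ satisfies
$$g(y)/g(u)\ge0\qquad\text{and}\qquad g(u')/g(u)>0.$$
So no affine member vanishes on the half-open segment $(y,u']$. The derivative of a non-affine member along $e$ is a non-zero multiple of one of its guards. That member is therefore strictly monotone on the segment, and does not vanish on $(y,u']$ either.

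Each member has finitely many zeros on the ray from $y$ in direction $e$, and the ray leaves $Q$. Hence the number $T$ in Line 5 exists, and $T>t$.

Parametrize the segment $[y,y+Te]\subseteq Q$ by $\tau\in[0,1]$. No member of $\mathcal G$ vanishes for $0<\tau<1$. So for $f\in\mathcal F$, the function $h(\tau)=|f(y+\tau Te)|$ is a non-negative monotone polynomial of degree at most $2$. Write
$$h(\tau)=h(0)(1-\tau)^2+2\beta\,\tau(1-\tau)+h(1)\tau^2,\qquad\beta=h(0)+\tfrac12h'(0)=h(1)-\tfrac12h'(1).$$
If $h$ is non-decreasing, the first expression for $\beta$ shows that $\beta\ge0$. If $h$ is non-increasing, the second one does.

Move from $\tau=t/T$ toward the nearer endpoint of $[0,1]$ until $\tau$ is a multiple of $\delta$. The motion ends at a point of the output. One of $\tau$ and $1-\tau$ decreases. The other starts at a value of at least $1/2$ and grows by at most $\delta$. All three coefficients of $h$ are non-negative, so this is a $(1+2\delta)^2$-path for $\mathcal F$.

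In every case the total factor is at most
$$(1+12\sqrt k\,\delta)(1+8\delta)\le(1+0.3\varepsilon)(1+0.2\varepsilon)\le1+\varepsilon.$$

**Correctness of Algorithm 1.** The images of $[-1,1]^k$ under $\phi_+$ and $\phi_-$ cover $\mathbb S^k$, and the functions in Line 3 are round. Put $\eta=\varepsilon/(3k+3)$, and let $z$ lie on a $(1+\eta)$-path for $\mathcal F_\pm$ from $u$. The last function in Line 3 gives $\|u\|^2-\|z\|^2\le(k+1)\eta$, so
$$\frac{1+\|u\|^2}{1+\|z\|^2}\le1+\frac\varepsilon3.$$
The image of the path under $\phi_\pm$ is therefore a path for $\mathcal L$ with factor $(1+\eta)(1+\varepsilon/3)\le1+\varepsilon$.

**Size and time.** In Algorithm 2, $|\mathcal G|\le(3k+1)m+2k=O(m)$. By induction, $|Y|=O(m(m/\varepsilon)^{k-1})$, and Line 3 takes $O(m^2(m/\varepsilon)^{k-1})$ time. For each $y\in Y$, Line 5 adds $O(1/\varepsilon)$ points in $O(m+1/\varepsilon)$ time. This gives the stated bounds. Algorithm 1 makes two such calls, each with at most $m+1$ functions. ∎

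## Appendix C. Arbitrary Dimension

**Lemma C.1.** Let $z_1,\dots,z_d$ be affine coordinates on $\mathbb R^d$, and let $1/\delta$ be a positive integer. In $(d/\delta)^{O(d)}$ time one can compute $X\subseteq\mathbb S$ with the following property. For every $x\in\mathbb S$ with all $z_j(x)\in[0,1]$, some $x'\in X$ satisfies
$$z_j(x')\in W_j:=\big[\max\{0,z_j(x)-2\delta\},\ (1+\delta)z_j(x)\big]\qquad\text{for all }j\in[d].$$

*Proof.* **Construction.** We build a tree of states. In a state, each coordinate is *free*, *confined* to a closed interval of positive length, or *fixed* to a value. At the root all coordinates are free.

For a given state, let $J$ be the set of free coordinates. Let $L$ be the affine subspace defined by the fixed coordinates, and put $\Sigma=L\cap\mathbb S$. If $\Sigma$ is finite, add it to $X$ and make the state a leaf.

Otherwise $\Sigma$ is a connected sphere with some center $c$, and we add any one of its points to $X$. The gradients $g_j$ of the functions $z_j$ within $L$, for $j\in J$, are linearly independent. For $\sigma=\pm1$ define
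$$\Omega_\sigma=\big\{y\in\Sigma:\ z_j(y)\ge0\text{ for all }j\in J,\ \ \sigma(y-c)\in\operatorname{cone}\{g_j:j\in J\}\big\}.$$
Let $M_{j,\sigma}$ be the maximum of $z_j$ on $\Omega_\sigma$, or $0$ if this set is empty. The children of the state arise from all single operations of the following kinds:

- (a) Fix a free coordinate to a multiple of $\delta$ in $[0,1]$.
- (b) Fix a confined coordinate to an endpoint of its interval.
- (c) If $M_{j,\sigma}>0$, confine the free coordinate $j$ to one of the $4d/\delta$ equal parts of $[0,M_{j,\sigma}]$.

The tree has depth at most $2d$ and degree $O(d^2/\delta)$.

Each $M_{j,\sigma}$ is the maximum of an affine function on a sphere under $O(d)$ linear constraints. It can be found in $2^{O(d)}$ time by trying every set of tight constraints. On each resulting sphere we test the maximizer for feasibility. If that sphere is finite we test all its points, and if the function is constant on it we test any one point. The last rule suffices because, for an optimum with a maximal tight set, the whole connected sphere is then feasible. The time bound follows.

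**Correctness.** Fix $x$ and put $\underline z_j=\delta\lfloor z_j(x)/\delta\rfloor$. For a state, let $C$ be the set of points $y\in\Sigma$ that respect its intervals and satisfy $\underline z_j\le z_j(y)\le z_j(x)$ for all $j\in J$. The state *fits* if $C\ne\emptyset$ and all its intervals and fixed values lie in the corresponding sets $W_j$. In that case any point of $C$ can serve as $x'$.

The root fits, so some state fits and has no fitting child. If its $\Sigma$ is finite, then $C\subseteq X$ and we are done. Otherwise, by (a) and (b), no point of $C$ attains an endpoint of an interval or a bound $\underline z_j$ with $j\in J$. If $J=\emptyset$, then $C$ is both open and closed in $\Sigma$. Hence $C=\Sigma$, which meets $X$.

It remains to rule out $J\ne\emptyset$. Let $y$ minimize $\sum_{j\in J}z_j$ on $C$, and note that $z_j(y)>0$ for $j\in J$. No tangent direction of $\Sigma$ at $y$ strictly decreases all the free coordinates. By Gordan's theorem, a non-trivial non-negative combination of the $g_j$ is parallel to $y-c$. It is non-zero by independence, so $y\in\Omega_\sigma$ for some $\sigma$.

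We claim that there is $H=\sum_{j\in J}w_jz_j$, with $w\ge0$ and $w\neq0$, such that
$$H\le4H(y)\quad\text{on }\Omega_\sigma. \tag{11}$$
If $\sigma=1$, choose $H$ with gradient $y-c$ in $L$. Its maximum on $\Sigma$ is at $y$, which gives (11). If $\sigma=-1$, let $y'$ be a point of $\Omega_{-1}$ farthest from $y$, and choose $H$ with gradient $c-y'$. Then $H(y')\ge0$ and
$$H(u)=H(y')+\tfrac12\|u-y'\|^2\qquad\text{for }u\in\Sigma.$$
Every $u\in\Omega_{-1}$ satisfies $\|u-y'\|\le2\|y-y'\|$, and (11) follows.

Choose $j\in J$ that maximizes $w_jz_j(y)$. Then $w_j>0$, and (11) gives
$$w_jM_{j,\sigma}\le4H(y)\le4d\,w_jz_j(y).$$
Also $M_{j,\sigma}\ge z_j(y)>0$. So some interval in (c) contains $z_j(y)$ and has length at most $\delta z_j(y)$. This interval lies in $W_j$. The corresponding child fits, a contradiction. ∎

**Proof of Theorem 6.7.** The input hyperplanes and the facet hyperplanes of $[-1,1]^d$ number at most $N=n+2d$. They cut the cube into a polytopal complex. Take its barycentric subdivision.

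A $d$-simplex of the subdivision corresponds to a maximal chain of faces. Such a chain is determined by its affine hulls, for which there are at most $N^d$ choices, and by one of two sides at each of $d$ steps. There are thus at most $(2N)^d$ simplices, and they can be listed in $N^{O(d)}$ time.

Let $\delta=1/\lceil2d(d+1)/\varepsilon\rceil$. For each simplex, and each choice of one of its barycentric coordinates as $z_0$, apply Lemma C.1 to the other $d$ coordinates. Return the union of the resulting sets. The total time is $(nd/\varepsilon)^{O(d)}$.

Given $x^*\in\mathbb S$, take a simplex containing it and a coordinate $z_0$ with $z_0(x^*)\ge1/(d+1)$. The lemma gives $x'$ with
$$0\le z_j(x')\le(1+\varepsilon)z_j(x^*) \tag{12}$$
for $j\ge1$. Since the coordinates sum to $1$, it also gives $-\delta\le z_0(x')-z_0(x^*)\le2d\delta$. By the choice of $\delta$, (12) holds for $j=0$ too. In particular, $x'$ lies in the simplex.

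No input hyperplane crosses the interior of the simplex. On the simplex, each $r_i$ is therefore a non-negative linear combination of $z_0,\dots,z_d$. By (12), $r(x')\le(1+\varepsilon)r(x^*)$. ∎
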